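\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Rnd}{\mathsf{Rounds}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{To Batch or To Interact? The Round Complexity of Learning Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halfspaces can be learned from polynomially many statistical queries, and hence under local differential privacy, but the standard learners run for polynomially many rounds. Known lower bounds for learners with unrestricted hypotheses cover a single round.
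We prove that halfspaces over $\{\pm1\}^d$ require $\Omega(d/\log d)$ rounds, even with $2^{\Omega(d)}$ queries or users, and even for accuracy $1/2+o(1)$. For integer weights of size at most $W\le 2^d$, we show that the number of rounds is $\Theta(1+\log W/\log d)$ for every query budget between $2^{d^{1/3}}$ and $2^{cd}$, where $c>0$ is an absolute constant. For margin $\gamma$, we obtain a lower bound of $\exp(\gamma^{-\Omega(1/r)})$ queries in $r$ rounds.
The hard distribution hides a sequential chain of carries in the digits of the weights, and each round reveals only one more digit.
\end{abstract}

\section{Introduction}
Many learning systems never see individual examples. They send a batch of questions to the data holders, receive noisy averages, and use the answers to choose the next batch. The statistical query (SQ) model~\cite{Kearns} describes such systems, and it is equivalent up to polynomial factors to learning with local differential privacy (LDP)~\cite{KLNRS}. Questions within a batch run in parallel, so latency is governed by the number of batches, or \emph{rounds}.

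Halfspaces are the basic test case. They are learnable from polynomially many queries in polynomially many rounds~\cite{BFKV,DV}. Daniely and Feldman~\cite{DanF} proved that one round requires exponentially many queries, and Dagan and Feldman~\cite{DagF} extended this to halfspaces with a large margin. As Daniely and Feldman point out, their argument does not exclude an efficient learner with two rounds. They leave open the trade-off between rounds and complexity.

A similar trade-off appears in the theory of reasoning models. Xu and Sato~\cite{XS} view a computation as a directed acyclic graph. A chain of thought visits its nodes one at a time, possibly at random, while a looped model works on a whole layer at once and so needs only as many loops as the graph is deep. We ask an analogous question for learning, with rounds in the place of loops:
\begin{center}
\emph{How deep is the task of learning a halfspace?}
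\end{center}
The question has two parts.
\begin{itemize}[label={},leftmargin=*]
\item \emph{Can a few rounds with very large batches replace many rounds?} $\rightarrow$ No; see Section~\ref{sec:lower}.
\item \emph{Is there a parameter that determines the number of rounds?} $\rightarrow$ Yes; see Section~\ref{sec:upper}.
\end{itemize}
Our answers are as follows.
\begin{itemize}[leftmargin=*]
\item \textbf{Parallel queries cannot shorten a chain of carries.} For every $r=O(d/\log d)$, with a small enough constant, halfspaces with weights $d^{O(r)}$ require $2^{\Omega(d)}$ queries in $r$ rounds. Up to the constant in the exponent, this is the cost of querying every point of the cube. The bound is unconditional, allows any hypothesis, and extends to LDP protocols that contact the same user repeatedly.
\item \textbf{One round per digit suffices.} Halfspaces with weights at most $W$ are learnable in $O(1+\log W/\log d)$ rounds with $2^{d^{1/3}}$ queries. Thus the depth of the task is, up to a constant factor, the number of base-$d$ digits in the weights.
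\end{itemize}

\section{Preliminaries and Notation}
We consider two ways of accessing a distribution $D$ over examples $(x,y)\in\{\pm1\}^d\times\{\pm1\}$. In both, computation is unrestricted, and the output is an arbitrary function $h:\{\pm1\}^d\to\{\pm1\}$. Its \emph{accuracy} is $\Pr_D[h(x)=y]$.

\subsection{Statistical Queries}
\begin{definition}[SQ learner]
A \emph{query} is a function $\varphi$ from examples to $[-1,1]$. An \emph{$(r,Q)$-learner} is a randomized algorithm that submits $r$ batches of queries, at most $Q$ queries in total, and then outputs a hypothesis. Each batch may depend on the answers to earlier batches. A \emph{valid oracle} answers $\varphi$ with any number within $1/Q$ of $\E_D\varphi$. We call $Q$ the \emph{budget}.
\end{definition}

\subsection{Local Differential Privacy}
\begin{definition}[LDP protocol]
Each of $N$ users holds an independent example from $D$. In each of $r$ rounds, every user sends a message from a countable set. Its distribution depends on the user's example and on the public transcript of earlier rounds, which includes the public coins. The hypothesis is a function of the transcript. The protocol is \emph{$\alpha$-LDP} if, for every user and every partial transcript, changing that user's example changes the probability of that user's messages by a factor of at most $e^\alpha$.
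\end{definition}
Users need no private memory, since they can resample their earlier coins conditioned on their earlier messages.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $D[\varphi]=\E_D\varphi$. The query $(x,y)\mapsto yh(x)$ is written $yh$, so the accuracy of $h$ is $(1+D[yh])/2$. Throughout, $c=10^{-4}$, and $d$ is larger than an absolute constant. We make no attempt to optimize constants.

\section{General Problem Setting}
Table~\ref{tab:related} lists the closest lower bounds. We discuss them, state what they leave open, and define the quantity that we study.

\subsection{Related Work}
\begin{table}[h]
\caption{Lower bounds on adaptivity in learning.}
\label{tab:related}
\centering
\begin{tabular}{l|l|c|l}
\toprule
Paper & Access & Rounds & Problem setting\\
\midrule
Kasiviswanathan et al.~\cite{KLNRS} & SQ, LDP & one & Masked parity\\
Daniely and Feldman~\cite{DanF} & SQ, LDP & one & Halfspaces, decision lists\\
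Dagan and Feldman~\cite{DagF} & SQ, LDP & one & Large-margin halfspaces\\
Joseph, Mao and Roth~\cite{JMR} & LDP & many & Pointer chasing\\
Long and Servedio~\cite{LS}; Karbasi and Larsen~\cite{KL} & Weak learner & many & Boosting\\
Kornowski and Shamir~\cite{KS} & Matrix--vector & many & Finding a linear separator\\
\midrule
\textbf{Ours} & SQ, LDP & $\Omega(d/\log d)$ & Halfspaces, any hypothesis\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Interaction in private learning}
Kasiviswanathan et al.~\cite{KLNRS} separated one round from two with a class designed for that purpose, and pointer chasing yields separations for more rounds~\cite{JMR}. Smith, Thakurta and Upadhyay~\cite{STU} asked whether natural learning tasks need interaction. The one-round bounds of~\cite{DanF,DagF} show that they do, and they are the closest work to ours.

\paragraph{Parallel learning of halfspaces}
Lower bounds for many rounds are known when the data are accessed through a weak learner~\cite{LS,KL} or through matrix--vector products~\cite{KS}. They do not cover arbitrary statistics of the data.

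\paragraph{Origins of the techniques}
Our question echoes the contrast that Xu and Sato~\cite{XS} draw between sequential and parallel processing; we use none of their theorems. Hiding one vector per round goes back to Nemirovski~\cite{Nem}. Halfspaces built from blocks with geometrically decreasing weights appear in~\cite{GHR}, and Sherstov~\cite{She} used residue classes of random linear forms to defeat low-degree tests. Hiding a comb-shaped distribution along a secret direction is standard in SQ lower bounds~\cite{DKS}. Our one-sided noise uses the quadratically spaced nodes of the dual polynomial for OR~\cite{Spa}, and moment matching is also the main tool of~\cite{DagF}. One-sided Chebyshev tests are used in reliable learning~\cite{KT}. The new step is to link such gadgets through carries, so that they stay hidden after all earlier digits have been learned.

\subsection{Open Questions and Motivations}
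\begin{itemize}[leftmargin=*]
\item \textbf{More than one round.} To our knowledge, no published result excludes a two-round SQ or LDP learner for halfspaces with polynomial budget and unrestricted hypotheses. The one-round arguments hide the target from queries chosen in advance. After one round, the learner can compute nonlinear functions of whatever it has found.
\item \textbf{The trade-off.} One round suffices with budget $2^{d+2}$: query $y\cdot\mathbf 1[x=x']$ for every $x'$, and predict the sign of the answer. Polynomial budget suffices with polynomially many rounds. The behavior between these extremes was left open in~\cite{DanF}.
\end{itemize}

\subsection{Our Problem Settings}
\begin{definition}[Halfspaces of weight $W$]
Let $\cH_{d,W}$ be the set of distributions $D$ for which some $w\in\Z^d$ with $\|w\|_\infty\le W$ satisfies $y\ip{w}{x}\ge1$ on the support of $D$.
\end{definition}
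Every distribution that is strictly separated by a hyperplane through the origin lies in $\cH_{d,W}$ for some $W=d^{O(d)}$~\cite{MTT}. A bias term costs one more coordinate.

\begin{definition}[Round complexity]
Let $\Rnd(d,W,Q)$ be the least $r$ for which some $(r,Q)$-learner reaches accuracy $2/3$ with probability at least $2/3$, for every $D\in\cH_{d,W}$ and every valid oracle.
\end{definition}

\section{Parallel Queries Cannot Shorten a Chain of Carries}\label{sec:lower}
Section~\ref{sec:construct} defines the hard distribution. Section~\ref{sec:digit} shows that it can be uncovered only one digit at a time, and Section~\ref{sec:bounds} derives the lower bounds. Deferred proofs are in Appendix~\ref{app:lower}.

\subsection{Problem Setting}\label{sec:construct}
Fix an integer $r\ge0$ with $r+2\le cd/\ln d$, and put
\[
n=\lfloor d/3\rfloor,\qquad R=r+1,\qquad H=n^6,\qquad K=2H+1,\qquad \delta=30/n^3,\qquad \eta=e^{-n/100}.
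\]
Then $K\le d^6$ and $K^{R+1}\le e^{n/200}$. Every integer $v$ has a unique representation $v=Kq+U$ with integers $q$ and $|U|\le H$. We call $q$ the \emph{carry} and $U$ the \emph{remainder}. Negating $v$ negates both.

We need a way to conceal a number from its moments while rarely changing it and never decreasing it.

\begin{lemma}[One-sided noise]\label{lem:noise}
For every integer $u$ with $|u|\le 2n$, there is a distribution $G_u$ on the integers in $[u,H]$ such that $G_u(u)\ge1-\delta$, and the moments of $G_u$ of order at most $n$ do not depend on $u$.
\end{lemma}

Draw independent \emph{keys} $s_1,\dots,s_R$ uniformly from $\{-2K,\dots,2K\}^n$. They will act as the digits of the weights. For $z\in\{\pm1\}^{2n}$, define
\[
v_j(z)=\sum_{i=1}^n s_{j,i}\,\frac{z_i+z_{n+i}}2=Kq_j(z)+U_j(z).
\]
Note that $|q_j|\le 2n$. With $\kappa_u=K\,G_u$, define the weight functions
\begin{equation}\label{eq:rho}
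\rho=\kappa_1(U_R)\prod_{i<R}\kappa_{-q_{i+1}}(U_i),
\qquad
\rho_j=\kappa_0(U_j)\prod_{i<j}\kappa_{-q_{i+1}}(U_i)\quad(j\in[R]).
\end{equation}
The remaining $d-2n$ coordinates form a \emph{header}. Let $k$ be the least integer with $2^k\ge4n$, and let $\omega=(1,1,2,4,\dots,2^{k-1},0,\dots,0)\in\Z^{d-2n}$. Every even integer in $[-4n,4n]$ equals $\ip{\omega}{z^0}$ for some sign vector $z^0$.

\begin{definition}[Carry chain]\label{def:chain}
The distribution $D$ is generated as follows. Draw $z$ with probability proportional to $\rho(z)$. Draw $z^0\in\{\pm1\}^{d-2n}$ uniformly subject to $\ip{\omega}{z^0}=-2q_1(z)$. Draw a uniform label $y$, and output $x=y\cdot(z^0,z)$ together with $y$.
The distribution $D_j$ is defined in the same way with $\rho_j$ in place of $\rho$. If a weight function vanishes identically, we use instead the distribution with $x$ uniform and $y=x_1$.
\end{definition}

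\noindent\textbf{Remark.} One can read $v_R,v_{R-1},\dots,v_1$ as the tokens of a hidden probabilistic chain of thought. The first token has a positive remainder. Each later token chooses its remainder to cancel the carry of the previous token, and occasionally overshoots. The distribution $D_j$ restarts this chain at token $j$, so it depends only on $s_1,\dots,s_j$.

\subsection{Each Round Reveals One Digit}\label{sec:digit}
Expectations in the next statement are over the keys and any independent randomness.

\begin{proposition}[Properties of the chain]\label{prop:chain}\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item For all keys, $D\in\cH_{d,W}$ with $W=d^{6(r+2)}$.
\item If $j\in[R]$ and the query $\varphi$ is a function of $s_1,\dots,s_{j-1}$ and of randomness independent of the keys, then $\E\,|D[\varphi]-D_j[\varphi]|\le3\eta$.
\item $\E\max_h|D_R[yh]|\le n^{-2}$.
\end{enumerate}
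\end{proposition}

\noindent\textbf{Remark.} Part (a) holds because the carries telescope. For part (b), a linear form with an unknown key can be observed only at low frequencies. These do not detect its remainder. Knowing the preceding key reveals its carry, which exposes low moments of the remainder, but by Lemma~\ref{lem:noise} these say nothing about the next carry. Part (c) holds because a chain that starts at remainder zero and never overshoots is symmetric under negation.

\subsection{Lower Bounds for Statistical Queries and Local Privacy}\label{sec:bounds}

\begin{theorem}[SQ lower bound]\label{thm:sq}
Let $r+2\le cd/\ln d$, $W=d^{6(r+2)}$ and $Q\le e^{cd}$. For every $(r,Q)$-learner, there are a distribution in $\cH_{d,W}$ and a valid oracle such that, with probability at least $1-4/d$, the output has accuracy at most $1/2+2/d$.
\end{theorem}
\begin{proof}
Draw the keys at random. In the \emph{ideal run}, answer each query $\varphi$ of round $j$ by $D_j[\varphi]$. By induction, the queries of round $j$ are functions of $s_1,\dots,s_{j-1}$ and the learner's coins. The output $h$ is a function of $s_1,\dots,s_r$ and the coins, so we may treat $yh$ as a query of round $R=r+1$.

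By Proposition~\ref{prop:chain}(b), Markov's inequality and a union bound, all of these at most $Q+1$ queries satisfy $|D[\varphi]-D_j[\varphi]|\le e^{-cd}$, except with probability $3(Q+1)e^{cd}\eta=e^{-\Omega(d)}$. By part (c), $|D_R[yh]|\le1/n$ except with probability $1/n$. When both events occur, the accuracy of $h$ on $D$ is at most $1/2+1/(2n)+e^{-cd}/2\le1/2+2/d$.

Now let the oracle answer $D_j[\varphi]$ in round $j$ if that answer is valid, and $D[\varphi]$ otherwise. This oracle is always valid, and it reproduces the ideal run on the first event. The two failure probabilities sum to at most $4/d$. Averaging gives a fixed choice of keys with the same guarantee, and part (a) places its distribution in $\cH_{d,W}$.
\end{proof}

The same chain defeats private protocols, even with a very weak privacy requirement.

\begin{theorem}[LDP lower bound]\label{thm:ldp}
Let $r$ and $W$ be as in Theorem~\ref{thm:sq}, and let $N\le e^{cd}$ and $\alpha\le cd$. For every $r$-round $\alpha$-LDP protocol with $N$ users, there is a distribution in $\cH_{d,W}$ on which, with probability at least $1-4/d$, the output has accuracy at most $1/2+2/d$.
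\end{theorem}

Say that $D$ has \emph{margin} $\gamma$ if some $w\neq0$ satisfies $y\ip{w}{x}\ge\gamma\|w\|_2\|x\|_2$ on its support.

\begin{corollary}[Large margin]\label{cor:margin}
Let $\gamma$ be sufficiently small, let $6r+13\le\frac{\ln(1/\gamma)}{2\ln\ln(1/\gamma)}$, and let $d=\lfloor\gamma^{-1/(6r+13)}\rfloor$. Learning distributions with margin $\gamma$ in dimension $d$ to accuracy $2/3$, with probability $2/3$ and in $r$ rounds, requires more than $e^{cd}$ budget, or more than $e^{cd}$ users under $1$-LDP. In particular, learners with $\mathrm{poly}(1/\gamma)$ budget or users need $\Omega\bigl(\log(1/\gamma)/\log\log(1/\gamma)\bigr)$ rounds.
\end{corollary}
\begin{proof}
For $W=d^{6(r+2)}$, every distribution in $\cH_{d,W}$ has margin at least $1/(dW)\ge\gamma$. The condition on $r$ gives $d\ge\lfloor\ln^2(1/\gamma)\rfloor$. Hence $r+2\le cd/\ln d$, and $e^{cd}$ is superpolynomial in $1/\gamma$. Apply Theorems~\ref{thm:sq} and~\ref{thm:ldp}.
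\end{proof}

\paragraph{Instance example: gradient descent}
Train any model with $P$ parameters for $r$ steps, with any loss and any update rule. Suppose that per-example partial derivatives are clipped to $[-1,1]$, and that their population averages are known up to an adversarial error $\tau$. This is an SQ learner with $r$ rounds and budget $\max(Pr,1/\tau)$. If this budget is at most $e^{cd}$, then some halfspace requires $\Omega(d/\log d)$ steps, whatever the architecture.

\section{One Round per Digit Suffices}\label{sec:upper}
We now show that the dependence on $W$ in Theorem~\ref{thm:sq} is optimal. The proof is deferred to Appendix~\ref{app:upper}.

\subsection{Problem Setting}
The learner reduces the task to a smaller task of the same form, a step that resembles the self-reductions in~\cite{XS}.

\begin{definition}[Residual instance]
A \emph{residual instance of scale $M$} consists of a finite set $C\subset\Z^d$ containing the target weight vector and a set $X\subseteq\{\pm1\}^d$ of points that are not yet classified, such that $|\ip{w}{x}|\le M$ for all $w\in C$ and $x\in X$.
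\end{definition}

The initial instance has scale $dW$. Once the scale is below $1$, the set $X$ has probability zero.

\subsection{A Matching Upper Bound}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\varepsilon\in(0,1)$ and $r=\lfloor10\log(dW)/\log d\rfloor+1$. There is a deterministic $(r,Q)$-learner that reaches accuracy $1-\varepsilon$ on every $D\in\cH_{d,W}$, with
\[
\log Q=O\bigl(d^{3/10}\log d\cdot\log(dr/\varepsilon)\bigr).
\]
\end{theorem}

\noindent\textbf{Remark.} One batch of moments removes every candidate that often errs with a large score. A small spanning subset of the survivors then classifies all points on which any survivor has a large score. This divides the scale by $d^{1/10}$.

\begin{corollary}[Round complexity]\label{cor:tight}
Let $2^{d^{1/3}}\le Q\le e^{cd}$. For $1\le W\le2^d$,
\[
\Rnd(d,W,Q)=\Theta\Bigl(1+\frac{\log W}{\log d}\Bigr).
\]
For unrestricted weights, the round complexity lies between $\Omega(d/\log d)$ and $O(d)$. The same bounds hold for $1$-LDP protocols with $Q$ users.
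\end{corollary}
\begin{proof}
At least one round is needed, since the target may be $w$ or $-w$. Theorems~\ref{thm:sq} and~\ref{thm:ldp} apply whenever $r+2\le\min(\ln W/6,\,cd)/\ln d$, which gives the lower bounds. For the upper bounds, we may assume $W\le d^{O(d)}$, and Theorem~\ref{thm:upper} has $\log Q=O(d^{3/10}\log^2d)$. Randomized response on fresh users answers the queries of a learner with budget $Q$ in the same number of rounds, using $O(Q^3\log Q)$ users~\cite{KLNRS}. Both counts are below $2^{d^{1/3}}$ for large $d$.
\end{proof}

\section{Conclusion}
Learning a halfspace from aggregate statistics takes about as many rounds as its weights have digits, and exponentially large batches do not change this. This settles the question of multi-round lower bounds for halfspaces, and it determines the trade-off over a wide range of budgets.

Several questions remain. A logarithmic gap is left for unrestricted weights. Our matching learner is not computationally efficient, and we give no matching upper bound for polynomial budget or in terms of the margin alone. The construction does not treat decision lists. Finally, the lower bounds do not apply to algorithms that read raw examples, so they do not decide whether large-margin halfspaces are learnable in polylogarithmic parallel time~\cite{LS}.

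\begin{thebibliography}{99}\small
\bibitem{BFKV} A. Blum, A. Frieze, R. Kannan, and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. \emph{Algorithmica}, 1998.
\bibitem{DagF} Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. \emph{STOC}, 2020.
\bibitem{DanF} A. Daniely and V. Feldman. Locally private learning without interaction requires separation. \emph{NeurIPS}, 2019.
\bibitem{DKS} I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
\bibitem{DV} J. Dunagan and S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. \emph{Mathematical Programming}, 2008.
\bibitem{GHR} M. Goldmann, J. H{\aa}stad, and A. Razborov. Majority gates vs.\ general weighted threshold gates. \emph{Computational Complexity}, 1992.
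\bibitem{John} F. John. Extremum problems with inequalities as subsidiary conditions. \emph{Courant Anniversary Volume}, 1948.
\bibitem{JMR} M. Joseph, J. Mao, and A. Roth. Exponential separations in local differential privacy. \emph{SODA}, 2020.
\bibitem{KT} V. Kanade and J. Thaler. Distribution-independent reliable learning. \emph{COLT}, 2014.
\bibitem{KL} A. Karbasi and K. G. Larsen. The impossibility of parallelizing boosting. arXiv:2301.09627.
\bibitem{KLNRS} S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? \emph{SIAM Journal on Computing}, 2011.
\bibitem{Kearns} M. Kearns. Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM}, 1998.
\bibitem{KS} G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990.
\bibitem{LS} P. Long and R. Servedio. Algorithms and hardness results for parallel large margin learning. \emph{JMLR}, 2013.
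\bibitem{MTT} S. Muroga, I. Toda, and S. Takasu. Theory of majority decision elements. \emph{Journal of the Franklin Institute}, 1961.
\bibitem{Nem} A. Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{Journal of Complexity}, 1994.
\bibitem{She} A. Sherstov. Optimal bounds for sign-representing the intersection of two halfspaces by polynomials. \emph{Combinatorica}, 2013.
\bibitem{STU} A. Smith, A. Thakurta, and J. Upadhyay. Is interaction necessary for distributed private learning? \emph{IEEE Symposium on Security and Privacy}, 2017.
\bibitem{Spa} R. \v{S}palek. A dual polynomial for OR. arXiv:0803.4516.
\bibitem{XS} K. Xu and I. Sato. To CoT or to loop? A formal comparison between chain-of-thought and looped Transformers. arXiv:2505.19245.
\end{thebibliography}

\appendix

\section{Deferred Proofs for Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:noise}}
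Let $a_i=n^4i^2$ for $0\le i\le n$, so that $a_n=H$. Let $\ell_0,\dots,\ell_n$ be the Lagrange basis polynomials for these nodes. Since $|u|\le2n\le a_1/2$, we have $\ell_0(u)=\prod_{k=1}^n(1-u/a_k)>0$. For $i\ge1$,
\[
\prod_{0\le k\le n,\;k\ne i}|i^2-k^2|=\frac{(n-i)!\,(n+i)!}{2}.
\]
Using $(n!)^2\le(n-i)!\,(n+i)!$ and $a_i-u\ge a_i/2$, we obtain
\[
\frac{|\ell_i(u)|}{\ell_0(u)}=\frac{|u|}{a_i-u}\cdot\frac{2(n!)^2}{(n-i)!\,(n+i)!}\le\frac{8}{n^3i^2}=:\beta_i .
\]
Let $\beta=\sum_{i=1}^n\beta_i\le14/n^3$, and define
\[
G_u(u)=\frac{1-\beta}{\ell_0(u)},\qquad G_u(a_i)=\beta_i-(1-\beta)\frac{\ell_i(u)}{\ell_0(u)}\quad(i\in[n]).
\]
These masses are nonnegative and lie on integers in $[u,H]$. For a polynomial $p$ of degree at most $n$, the identity $p(u)=\sum_{i=0}^n\ell_i(u)p(a_i)$ gives
\[
\sum_UG_u(U)\,p(U)=(1-\beta)p(0)+\sum_{i=1}^n\beta_i\,p(a_i).
\]
The right side does not depend on $u$. Taking $p=1$ shows that $G_u$ is a probability distribution. Its mass outside $u$ is at most $2\beta\le\delta$. \qed

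\subsection{What One Unknown Key Hides}
We regard $G_u$ as a function on $\Z$ that vanishes outside its support.

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $\xi$ be a sum of $m\ge n/8$ independent uniform elements of $\{-2K,\dots,2K\}$. For all integers $b$, $U$ and $u$ with $|u|\le2n$,
\begin{align}
\bigl|K\Pr[b+\xi\equiv U\ (\mathrm{mod}\ K)]-1\bigr|&\le K\,2^{-n/8},\label{eq:equi}\\
\bigl|\E\,(G_u-G_0)(b+\xi)\bigr|&\le2\cdot2^{-n/8}.\label{eq:smooth}
\end{align}
\end{lemma}
\begin{proof}
The characteristic function of one summand is $\psi(\theta)=\frac{\sin((4K+1)\theta/2)}{(4K+1)\sin(\theta/2)}$. For $2/K\le|\theta|\le\pi$, it satisfies
\[
|\psi(\theta)|\le\frac{\pi}{(4K+1)|\theta|}\le\frac12 .
\]
Every nonzero frequency modulo $K$ has a representative in this range. Fourier inversion on $\Z/K\Z$ therefore gives~\eqref{eq:equi}.

For~\eqref{eq:smooth}, let $g(\theta)=\sum_U(G_u-G_0)(U)e^{-\mathrm i\theta U}$. Then
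\[
\E\,(G_u-G_0)(b+\xi)=\frac1{2\pi}\int_{-\pi}^{\pi}g(\theta)\,e^{\mathrm i\theta b}\,\psi(\theta)^m\,d\theta .
\]
For $|\theta|\ge2/K$, the integrand has modulus at most $2\cdot2^{-m}$. For $|\theta|\le2/K$, we have $|\theta U|\le1$ on the supports of $G_u$ and $G_0$. Their moments agree up to order $n$, so Taylor's theorem gives $|g(\theta)|\le2/(n+1)!\le2\cdot2^{-n}$.
\end{proof}

Below, $\E_z$ is the expectation over uniform $z\in\{\pm1\}^{2n}$, and $\bar z_i=(z_i+z_{n+i})/2\in\{-1,0,1\}$.

\begin{lemma}[One unknown key]\label{lem:key}
Let $s$ be a uniform key and let $v(z)=\sum_is_i\bar z_i$. For each $z$, let $F_z$ be a function of $v=Kq+U$ of one of the forms
\[
\text{\rm(A)}\quad F_z(v)=\lambda_z(q)\bigl(\kappa_{u_z}(U)-\kappa_0(U)\bigr),
\qquad\qquad
\text{\rm(B)}\quad F_z(v)=\lambda_z\bigl(\kappa_0(U)-1\bigr).
\]
Suppose that $|\lambda_z|\le K^{R-1}$ and $|u_z|\le2n$, and that the functions $F_z$ do not depend on $s$. Then
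\[
\E_s\bigl|\E_zF_z(v(z))\bigr|\le2K^Re^{-n/64}.
\]
\end{lemma}
\begin{proof}
We have $|F_z|\le K^R$, and
\[
\E_s\bigl(\E_zF_z(v(z))\bigr)^2=\E_{z,z'}\,\E_s\bigl[F_z(v(z))\,F_{z'}(v(z'))\bigr]
\]
for independent $z,z'$. Let $I=\{i:\bar z_i\ne0,\ \bar z'_i=0\}$. Each index belongs to $I$ independently with probability $1/4$. By Hoeffding's inequality, $|I|\ge n/8$ except with probability $e^{-n/32}$.

Fix a pair with $|I|\ge n/8$, and condition on the entries of $s$ outside $I$. Then $v(z')$ is fixed. Since the entries of $s$ are symmetric, $v(z)$ is distributed as $b+\xi$, with $b$ fixed and $\xi$ as in Lemma~\ref{lem:smooth}. In case (A), all attainable $v$ satisfy
\[
F_z(v)=K\sum_{|q|\le2n}\lambda_z(q)\,(G_{u_z}-G_0)(v-Kq),
\]
so~\eqref{eq:smooth} gives $|\E F_z(b+\xi)|\le10nK^R2^{-n/8}$. In case (B), averaging~\eqref{eq:equi} over $U\sim G_0$ gives $|\E F_z(b+\xi)|\le K^R2^{-n/8}$.

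The second moment is therefore at most $K^{2R}(10n\,2^{-n/8}+e^{-n/32})\le4K^{2R}e^{-n/32}$. Taking square roots completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:chain}}

\paragraph{Part (a).}
The default distribution in Definition~\ref{def:chain} has weight $1$, so assume that $\rho$ is not identically zero. Let $t=\sum_{j=1}^RK^{R-j}s_j\in\Z^n$ and $w=(K^R\omega,\,t,\,t)$. Then $\|w\|_\infty\le4nK^R\le K^{R+1}\le d^{6(r+2)}$. On the support of $D$,
\[
\tfrac12\,y\ip{w}{x}=-K^Rq_1+\sum_{j=1}^RK^{R-j}(Kq_j+U_j)=U_R+\sum_{j<R}K^{R-j}(U_j+q_{j+1}).
\]
Since $G_u$ is supported on $[u,H]$, the condition $\rho(z)>0$ forces $U_R\ge1$ and $U_j\ge-q_{j+1}$ for $j<R$. Hence $y\ip{w}{x}\ge2$.

\paragraph{Part (b).}
For a query $\varphi$, let
\[
\bar\varphi(z,q)=\E\,\varphi\bigl(y\cdot(z^0,z),\,y\bigr),
\]
where $y$ is uniform and $z^0$ is uniform subject to $\ip{\omega}{z^0}=-2q$. Define the unnormalized expectations
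\[
\Lambda(\varphi)=\E_z\bigl[\rho(z)\,\bar\varphi(z,q_1(z))\bigr],\qquad
\Lambda_j(\varphi)=\E_z\bigl[\rho_j(z)\,\bar\varphi(z,q_1(z))\bigr].
\]
If $\Lambda(1)>0$, then $D[\varphi]=\Lambda(\varphi)/\Lambda(1)$. In all cases, including the default one,
\begin{equation}\label{eq:norm}
|D[\varphi]-\Lambda(\varphi)|\le|\Lambda(1)-1|,\qquad |D_j[\varphi]-\Lambda_j(\varphi)|\le|\Lambda_j(1)-1|.
\end{equation}

Let $P_i=\prod_{l<i}\kappa_{-q_{l+1}}(U_l)$. This product is at most $K^{i-1}$. It depends on $s_i$ only through $q_i$, and it does not depend on later keys. From~\eqref{eq:rho},
\begin{align}
\rho-\rho_R&=P_R\bigl(\kappa_1(U_R)-\kappa_0(U_R)\bigr),\label{eq:t1}\\
\rho_{i+1}-\rho_i&=P_i\,\kappa_0(U_{i+1})\bigl(\kappa_{-q_{i+1}}(U_i)-\kappa_0(U_i)\bigr)
+P_i\,\kappa_0(U_i)\bigl(\kappa_0(U_{i+1})-1\bigr)\qquad(1\le i<R),\label{eq:t2}\\
\rho_1-1&=\kappa_0(U_1)-1.\label{eq:t3}
\end{align}
Fix the independent randomness, so that $\varphi$ is a function of $s_1,\dots,s_{j-1}$. The difference $\rho-\rho_j$ is the sum of~\eqref{eq:t1} and of~\eqref{eq:t2} over $j\le i<R$. Multiply each term by $\bar\varphi(z,q_1(z))$, and fix all keys but one, as follows.
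\begin{itemize}[leftmargin=*]
\item The term~\eqref{eq:t1} has form (A) for the key $s_R$, with $u_z=1$.
\item The first term of~\eqref{eq:t2} has form (A) for the key $s_i$, with $u_z=-q_{i+1}(z)$. The factor $P_i\,\kappa_0(U_{i+1})\,\bar\varphi(z,q_1)$ depends on $s_i$ only through $q_i$, also when $i=1$.
\item The second term of~\eqref{eq:t2} has form (B) for the key $s_{i+1}$. The factor $P_i\,\kappa_0(U_i)\,\bar\varphi(z,q_1)$ does not depend on this key.
\end{itemize}
In each case the free key has index at least $j$, so $\varphi$ does not depend on it, and the factor $\lambda_z$ is bounded by $K^{R-1}$. For the constant query $\varphi=1$, the term~\eqref{eq:t3} also has form (B), for the key $s_1$.

There are at most $2R$ terms in all, and
\[
2R\cdot2K^Re^{-n/64}\le K^{R+1}e^{-n/64}\le e^{n/200-n/64}\le\eta .
\]
Lemma~\ref{lem:key} and the triangle inequality give
\begin{equation}\label{eq:hybrid}
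\E|\Lambda(\varphi)-\Lambda_j(\varphi)|\le\eta,\qquad \E|\Lambda(1)-1|\le\eta,\qquad \E|\Lambda_j(1)-1|\le\eta .
\end{equation}
Combining these bounds with~\eqref{eq:norm} proves part (b).

\paragraph{Part (c).}
Define
\[
\rho^\circ(z)=\bigl((1-\delta)K\bigr)^R\,\mathbf 1\bigl[U_R=0\text{ and }U_i=-q_{i+1}\text{ for all }i<R\bigr].
\]
By Lemma~\ref{lem:noise}, $\rho^\circ\le\rho_R$. Negating $z$ negates all carries and remainders, so $\rho^\circ(-z)=\rho^\circ(z)$. For $\varphi=yh$, substituting $-y$ for $y$ and $-z^0$ for $z^0$ shows that $\bar\varphi(-z,-q)=-\bar\varphi(z,q)$. Hence $\rho^\circ$ contributes nothing to $\Lambda_R(yh)$, and
\begin{equation}\label{eq:sym}
\max_h|\Lambda_R(yh)|\le\Lambda_R(1)-\E_z\rho^\circ(z).
\end{equation}

Except with probability $e^{-n/32}$, the vector $\bar z$ has at least $n/8$ nonzero entries. Fix such a $z$, and integrate out $s_1,s_2,\dots,s_R$ in this order. When $s_i$ is integrated out, it appears in only one remaining condition, which prescribes $U_i$. By~\eqref{eq:equi}, this condition has probability at least $(1-K2^{-n/8})/K$, whatever the later keys are. Thus
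\[
\E\,\E_z\rho^\circ(z)\ge(1-e^{-n/32})(1-\delta)^R(1-K2^{-n/8})^R\ge1-R\delta-\eta .
\]
Together with~\eqref{eq:norm},~\eqref{eq:hybrid} and~\eqref{eq:sym}, this gives $\E\max_h|D_R[yh]|\le R\delta+3\eta$. Since $R\le n/200$, the last quantity is at most $n^{-2}$. \qed

\subsection{Proof of Theorem~\ref{thm:ldp}}
Fix a reference example $e_0$. Consider one user and a transcript of the first $j-1$ rounds. Let $\ell(e)$ be the probability of that user's earlier messages on example $e$, divided by their probability on $e_0$. Let $\ell_m(e)$ be the same ratio after appending a message $m$ in round $j$. Let $\nu$ be the distribution of the round-$j$ message on $e_0$. By privacy, $\ell$ and $\ell_m$ take values in $[e^{-\alpha},e^\alpha]$.

Given the transcript, the users' examples are independent, and this user's example has density proportional to $\ell$ with respect to $D$. The round-$j$ messages are therefore independent, and this user sends $m$ with probability
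\[
\nu(m)\,\frac{D[\ell_m]}{D[\ell]}.
\]
In the \emph{ideal run}, we use the same formula with $D_j$ in place of $D$. The ideal transcript before round $j$ is then a function of $s_1,\dots,s_{j-1}$ and independent randomness. We have
\[
\left|\frac{D[\ell_m]}{D[\ell]}-\frac{D_j[\ell_m]}{D_j[\ell]}\right|
\le e^{\alpha}\bigl|D[\ell_m]-D_j[\ell_m]\bigr|+e^{3\alpha}\bigl|D[\ell]-D_j[\ell]\bigr|.
\]
Apply Proposition~\ref{prop:chain}(b) to the queries $e^{-\alpha}\ell$ and $e^{-\alpha}\ell_m$, with $m\sim\nu$. Along the ideal run, the expected total variation distance between the two message distributions is at most $3e^{4\alpha}\eta$.

Couple the real and ideal runs optimally until they first differ. They differ with probability at most $3Nre^{4\alpha}\eta\le3re^{5cd}\eta=e^{-\Omega(d)}$.

The ideal output $h$ is a function of $s_1,\dots,s_r$ and independent randomness. By parts (b) and (c) of Proposition~\ref{prop:chain}, we have $D[yh]\le1/n+e^{-cd}$ except with probability $1/n+e^{-\Omega(d)}$. Fixing the keys by averaging, as in the proof of Theorem~\ref{thm:sq}, completes the proof. \qed

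\section{Deferred Proof for Section~\ref{sec:upper}}\label{app:upper}
We use John's theorem~\cite{John} in the following form. Let a finite set $C$ span a space of dimension $k$. Equip this space with the inner product $(\cdot,\cdot)$ whose unit ball is the ellipsoid of least volume containing $C\cup-C$. Then there are at most $k(k+1)/2$ points $b_i\in C$ and weights $\mu_i>0$ such that $\sum_i\mu_i=k$ and $w=\sum_i\mu_i(w,b_i)b_i$ for every $w$ in the space.

For $w\in C$, the Cauchy--Schwarz inequality gives $\sum_i\mu_i|(w,b_i)|\le\sqrt{k\,(w,w)}\le\sqrt k$. Thus every finite $C\subset\R^d$ has a subset of at most $d^2$ elements such that each $w\in C$ is a linear combination of them with coefficients of $\ell_1$ norm at most $\sqrt d$. We call this subset a \emph{spanner} of $C$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $w^*$ be the target weight vector. Put
\[
\Delta=d^{-3/5},\qquad \zeta=\frac{\varepsilon}{3rd^2},\qquad k=\bigl\lceil d^{3/10}\log_2(4/\zeta)\bigr\rceil,\qquad p(u)=\zeta\,T_k(1-2u)^2,
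\]
where $T_k$ is the Chebyshev polynomial of degree $k$. Then $p\ge0$ everywhere and $p\le\zeta$ on $[0,1]$. For $u\le-\Delta$,
\[
T_k(1-2u)\ge\tfrac12\bigl(1+2\sqrt\Delta\bigr)^k\ge\tfrac12\,2^{k\sqrt\Delta}\ge2/\zeta,
\]
so $p(u)\ge1$.

Start with $C=\{-W,\dots,W\}^d$, $X=\{\pm1\}^d$ and $M=dW$. Each round transforms the residual instance $(C,X,M)$ in three steps.

\emph{Query.} Let $b_1,\dots,b_m$ be a spanner of $C$, and let $g_i(x,y)=y\ip{b_i}{x}/M$. These functions lie in $[-1,1]$ when $x\in X$. Query $\mathbf 1_X(x)$ times every monomial of degree at most $2k$ in $g_1,\dots,g_m$, with error at most $\tau=(9\sqrt d)^{-2k}$. There are at most $(d^2+1)^{2k}$ such queries.

\emph{Test.} For $w\in C$, write $y\ip{w}{x}/M=\sum_i\lambda_ig_i$ with $\|\lambda\|_1\le\sqrt d$. The coefficients of $T_k$ have $\ell_1$ norm at most $3^k$. Hence the coefficients of $p(\sum_i\lambda_ig_i)$, as a polynomial in the $g_i$, have $\ell_1$ norm at most $\zeta\bigl(3(1+2\sqrt d)\bigr)^{2k}\le\zeta/\tau$. The answers therefore estimate
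\[
A(w)=\E_D\bigl[\mathbf 1_X(x)\,p\bigl(y\ip{w}{x}/M\bigr)\bigr]
\]
within $\zeta$, simultaneously for all $w\in C$. Let $C'$ consist of the candidates whose estimate is at most $2\zeta$.

For $x\in X$ in the support, $y\ip{w^*}{x}/M\in[0,1]$. Thus $A(w^*)\le\zeta$ and $w^*\in C'$. Every $w\in C'$ has $A(w)\le3\zeta$, and hence
\begin{equation}\label{eq:reliable}
\Pr_D\bigl[x\in X,\ y\ip{w}{x}\le-\Delta M\bigr]\le3\zeta .
\end{equation}

\emph{Classify.} Let $b'_1,b'_2,\dots$ be a spanner of $C'$. If $x\in X$ satisfies $|\ip{b'_i}{x}|\ge\Delta M$ for some $i$, take the first such $i$ and set $h(x)=\operatorname{sign}\ip{b'_i}{x}$. By~\eqref{eq:reliable}, the mistakes made in this round have probability at most $3d^2\zeta=\varepsilon/r$. Let $X'$ be the rest of $X$. By the spanner property, all $w\in C'$ and $x\in X'$ satisfy $|\ip{w}{x}|\le\sqrt d\,\Delta M=d^{-1/10}M$. So $(C',X')$ is a residual instance of scale $d^{-1/10}M$.

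After $r$ rounds, the scale is $dW\cdot d^{-r/10}<1$. Since $|\ip{w^*}{x}|\ge1$ on the support, the unclassified points have probability zero. The total error is at most $\varepsilon$. The budget is $Q=\max\bigl(r(d^2+1)^{2k},\,1/\tau\bigr)$, which satisfies the stated bound.
\end{proof}

\end{document}
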